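# Short Proofs of Existence and, under a Positive Margin, Finite Determination of Maximal Admissible Robust Positive Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Dey and Bhasin on the maximal admissible robust positive invariant (MARPI) set of a quadratically stable linear system with polytopic parameters, disturbances and constraints. The disturbance set contains the origin. The theorem states that the MARPI set is non-empty exactly when a constraint margin is non-negative, and that it is then finitely determined. We derive the existence criterion from one undisturbed trajectory, and finite determination for every positive margin from one classical inequality. Neither proof uses the theory of minimal invariant sets. At zero margin the finite determination claim is false: we give an example whose MARPI set has infinitely many facets. When the margin is positive and the origin is interior to the disturbance set, a different argument also removes the Lyapunov function and the decay estimate, and gives an iteration bound that is attained.

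## I. Introduction

A set of states is robust positive invariant (RPI) if no realization of the uncertainty can drive the state out of it, and it is admissible if all its points satisfy the constraints [1]. The largest set with both properties is the maximal admissible RPI (MARPI) set. It is an infinite intersection of backward reachable sets. To compute it, one needs to know whether the intersection is non-empty and whether finitely many of its terms suffice.

Finite determination and the usual stopping test are developed in [2] for known linear dynamics. Additive disturbances are treated in [3], polytopic parameters in [4], and their combination in [1]. The minimal RPI (mRPI) set under both uncertainties is studied in [5]. For time-invariant dynamics, [6] shows that finite determination can fail at one critical scaling of the disturbance, and only there. For switching systems, [7] constructs the minimal invariant set as a limit of reachable sets, shows that it attracts all trajectories, and proves finite determination when it lies in the interior of the constraints. Dey and Bhasin [8] obtain an existence criterion from the minimality of the mRPI set. Their proof of finite determination uses a Kronecker-product recursion for halfspaces, a logarithmic estimate and a change of coordinates. The recent work [9] allows general bounded disturbances. It identifies the Kuratowski upper limit of the reachable sets as the least non-empty closed RPI set, derives an existence criterion from this, and proves finite determination under a positive margin.

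In this paper, we give shorter proofs of the main result of [8], which consists of its Theorems 2 and 3. The contributions are as follows.

- The existence criterion is proved in full by testing whether the origin is in the MARPI set (Theorem 2). No convergence, invariance, minimality or attractivity property of the mRPI set is proved or quoted anywhere in the paper. For time-invariant dynamics, it is known that a non-empty MARPI set contains the origin [6, Lemma 2].
- Finite determination is proved for every positive margin by comparing two trajectories (Theorem 3). The halfspace recursion, the logarithmic lemma and the case distinction of [8] are not needed.
- If the margin is positive and the origin is interior to the disturbance set, finite determination follows from convexity alone (Theorem 4). This removes the decay estimate for matrix products used in [3] and [6]–[8]. We have not found this argument or its bound in the literature.

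Two limitations should be stated. First, [8, Theorem 3] also covers a zero margin, and in that case it is false. Section VI gives a counterexample, of the kind observed in [6], that satisfies every assumption of [8]. Second, the comparison behind Theorem 3 is the classical superposition argument of [3, Theorem 6.3] and [6, Theorem 6(iv)]. For general disturbance sets, our simplification therefore lies in removing the constructions around that argument. Only Theorem 4 replaces the argument itself.

*Notations and Definitions:* $V(i)$ is the $i$th row of a matrix or vector $V$, and vector inequalities hold entrywise. The vector of ones is $\mathbb{1}$, the Minkowski sum is $\oplus$, and $\|x\|_P\triangleq(x^\top Px)^{1/2}$ for $P\succ0$. For a set $\mathbf Q$, the vector $\zeta_{\mathbf Q}(V)$ has entries $\sup_{q\in\mathbf Q}V(i)q$. Polytopes are convex and compact, and may have empty interior.

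## II. Problem Formulation

The plant $x_{t+1}=A_tx_t+B_tu_t+d_t$ is subject to $x_t\in\mathbf X$ and $u_t\in\mathbf U$, with $[A_t\;\,B_t]\in\Psi$ and $d_t\in\mathbf D$. All four sets are polytopes, and $\mathbf X$, $\mathbf U$, $\mathbf D$ contain the origin. The further assumption $0\in\Psi$ of [8] is not needed.

Under the feedback $u_t=Kx_t$, the dynamics and constraints become

$$x_{t+1}=\phi_tx_t+d_t,\qquad \phi_t\in\Phi,\quad d_t\in\mathbf D,\tag{1}$$

$$x_t\in\mathbf S_0\triangleq\{x\in\mathbf X\mid Kx\in\mathbf U\}=\{x\mid F_0x\le f_0\},\tag{2}$$

where $\Phi\triangleq\{A+BK\mid[A\;\,B]\in\Psi\}=\operatorname{conv}\{\phi^{[1]},\dots,\phi^{[L]}\}$. A *trajectory* is any solution of (1), whether or not it satisfies (2).

As in [8], $K$ is quadratically stabilizing: some $P\succ0$ satisfies $\phi^\top P\phi\prec P$ for all $\phi\in\Phi$. Since $\Phi$ is compact, there is a $\lambda\in(0,1)$ with

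$$\|\phi x\|_P\le\lambda\|x\|_P\qquad\forall\phi\in\Phi,\ x\in\mathbb R^n.\tag{3}$$

A set $\mathbf Q$ is admissible RPI if $\phi\mathbf Q\oplus\mathbf D\subseteq\mathbf Q\subseteq\mathbf S_0$ for all $\phi\in\Phi$. The *objective* is to decide when the largest such set is non-empty, and to show that it can be found in finitely many steps.

## III. Reformulation of the Objective

The conditions in [8] are stated through the sets

$$\mathbf D_0\triangleq\{0\},\qquad \mathbf D_k\triangleq\Big(\bigcup_{i=1}^L\phi^{[i]}\mathbf D_{k-1}\Big)\oplus\mathbf D.$$

These increase with $k$, because a trajectory can wait at the origin. Their limit $\mathbf D_\infty$, called the mRPI set in [8], is the closure of their union. (Omitting the closure changes nothing below.) With $\mathbf D_\infty^{\rm co}$ its closed convex hull, the *margin* is

$$f_{\min}\triangleq\min_i\big(f_0-\zeta_{\mathbf D_\infty^{\rm co}}(F_0)\big)(i).\tag{4}$$

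We work instead with the set $\mathbf R$ of all states visited by trajectories from the origin, and with the slack

$$\sigma(x)\triangleq\min_i\big(f_0(i)-F_0(i)x\big).$$

Thus $x\in\mathbf S_0$ iff $\sigma(x)\ge0$.

**Lemma 1.** $f_{\min}=\inf_{\mathbf D_\infty}\sigma=\inf_{\mathbf R}\sigma$.

*Proof:* See the Appendix. ∎

## IV. Construction of the MARPI Set

Let $\mathbf S_k$ be the set of initial states from which every trajectory has $x_k\in\mathbf S_0$. These are the backward reachable sets of [8]. Define

$$\hat{\mathbf S}_N\triangleq\bigcap_{k=0}^N\mathbf S_k,\qquad \mathbf S\triangleq\bigcap_{k=0}^\infty\mathbf S_k.$$

The set $\mathbf S$ is *finitely determined* if $\mathbf S=\hat{\mathbf S}_N$ for some $N$. Theorems 1–3 are numbered as their counterparts in [8]. The first is standard.

**Theorem 1.** $\mathbf S$ is the MARPI set. It is closed and convex.

*Proof:* A trajectory from a successor of $x\in\mathbf S$ is the tail of a trajectory from $x$, so it stays in $\mathbf S_0$. Hence $\mathbf S$ is admissible RPI. No trajectory from an admissible RPI set leaves $\mathbf S_0$, so $\mathbf S$ contains every such set. For fixed uncertainties, $x_k$ is affine in $x_0$. Thus $\mathbf S$ is an intersection of affine preimages of $\mathbf S_0$, each closed and convex. ∎

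**Theorem 2.** Under the assumptions of Section II,

$$\mathbf S\ne\emptyset\iff 0\in\mathbf S\iff f_{\min}\ge0\iff\mathbf D_\infty\subseteq\mathbf S_0.$$

*Proof:* Let $x\in\mathbf S$ and $\phi\in\Phi$. Since $0\in\mathbf D$, the points $\phi^kx$ lie in the closed set $\mathbf S$. They tend to $0$ by (3), which proves the first equivalence. Now $0\in\mathbf S$ means that $\sigma\ge0$ on $\mathbf R$, so Lemma 1 gives the other two. ∎

For finite determination, let $c$ be the maximum of $\|F_0e\|_\infty$ over the ball $\|e\|_P\le\max_{x\in\mathbf S_0}\|x\|_P$.

**Theorem 3.** Under the assumptions of Section II, if $f_{\min}>0$, then $\mathbf S$ is finitely determined. Specifically, $\mathbf S=\hat{\mathbf S}_N$ for every integer $N\ge0$ with $c\lambda^{N+1}\le f_{\min}$.

*Proof:* Take a trajectory with $x_0\in\mathbf S_0$, and let $z_t$ be the trajectory from the origin with the same $\phi_t$ and $d_t$. Then $x_k-z_k=\phi_{k-1}\cdots\phi_0x_0$. By Lemma 1 and (3),

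$$\sigma(x_k)\ \ge\ \sigma(z_k)-\|F_0(x_k-z_k)\|_\infty\ \ge\ f_{\min}-c\lambda^k.\tag{5}$$

For $k>N$ the right side is non-negative, so $\mathbf S_0\subseteq\mathbf S_k$. ∎

**Remark 1.** Theorem 3 of [8] is stated for $f_{\min}\ge0$, but its bound on $N$ contains $\ln f_{\min}$ and so requires $f_{\min}>0$. When $f_{\min}=0$, inequality (5) still holds. It shows that a trajectory from $\hat{\mathbf S}_N$ never violates a row of (2) by more than $c\lambda^{N+1}$.

Suppose now that the origin is interior to $\mathbf D$, as in [7] and in the numerical example of [8]. Since $\mathbf S_0$ is bounded, $\varepsilon\mathbf S_0\subseteq\mathbf D$ for some $\varepsilon\in(0,1)$. The disturbance can then make a trajectory from the origin catch up with any trajectory in $\mathbf S_0$, by closing a fraction $\varepsilon$ of the relative gap at each step. This gives a proof that does not use (3).

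**Theorem 4.** Consider (1)–(2) without the assumption of quadratic stability. Suppose that $f_{\min}>0$ and $\varepsilon\mathbf S_0\subseteq\mathbf D$ with $\varepsilon\in(0,1)$. Then $\mathbf S=\hat{\mathbf S}_N$ for every integer $N\ge0$ with

$$(1-\varepsilon)^{N+2}\,\|f_0\|_\infty<f_{\min}.\tag{6}$$

*Proof:* Let a trajectory from $\mathbf S_0$ first leave $\mathbf S_0$ at time $k$. It suffices to show that $k\le N$. Multiply its states and disturbances by the largest $\theta\in[0,1]$ with $\theta x_k\in\mathbf S_0$. Since $\mathbf S_0$ and $\mathbf D$ are convex and contain the origin, this gives a trajectory with $x_0,\dots,x_k\in\mathbf S_0$ and $F_0(i)x_k=f_0(i)$ for some $i$.

Put $w_t\triangleq1-(1-\varepsilon)^{t+1}$, so that $w_{t+1}=w_t+(1-w_t)\varepsilon$. Then $w_0x_0\in\mathbf D\subseteq\mathbf R$, and for $t<k$,

$$w_{t+1}x_{t+1}=\phi_t(w_tx_t)+\big[w_td_t+(1-w_t)\,\varepsilon x_{t+1}\big].$$

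The bracket lies in $\mathbf D$ by convexity. Hence $w_kx_k\in\mathbf R$, and Lemma 1 gives

$$f_{\min}\le f_0(i)-w_kF_0(i)x_k=(1-\varepsilon)^{k+1}f_0(i).$$

By (6), $k\le N$. ∎

**Remark 2.** The matrices enter (6) only through $f_{\min}$. What Theorem 4 saves is the stability certificate: with the origin interior to $\mathbf D$, boundedness of $\mathbf D\oplus\phi\mathbf D\oplus\cdots$ already forces $\phi^k\to0$. The closest earlier idea known to us is that a bounded convex set which is invariant under such disturbances is contractive for the undisturbed system; see [1].

## V. Tractable Method to Compute the MARPI Set

For completeness, we recover the stopping test of [8, Theorem 4], which goes back to [2]. Let $\operatorname{Pre}(\mathbf Q)$ be the set of states whose successors under (1) all lie in $\mathbf Q$. By linearity in $\phi$,

$$\operatorname{Pre}(\{x\mid Gx\le g\})=\{x\mid G\phi^{[i]}x\le g-\zeta_{\mathbf D}(G),\ i=1,\dots,L\}.$$

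Since $\mathbf S_{k+1}=\operatorname{Pre}(\mathbf S_k)$, we have $\operatorname{Pre}(\hat{\mathbf S}_r)=\mathbf S_1\cap\dots\cap\mathbf S_{r+1}$. The sets $\hat{\mathbf S}_r$ are therefore polytopes, possibly empty, generated by

$$\hat{\mathbf S}_0=\mathbf S_0,\qquad\hat{\mathbf S}_{r+1}=\hat{\mathbf S}_r\cap\operatorname{Pre}(\hat{\mathbf S}_r).\tag{7}$$

**Corollary 1.** Under the assumptions of Section II, $\hat{\mathbf S}_r\subseteq\mathbf S_{r+1}$ iff $\hat{\mathbf S}_r=\mathbf S$. If $f_{\min}\ne0$, this happens for some finite $r$.

*Proof:* The inclusion is equivalent to $\hat{\mathbf S}_r\subseteq\operatorname{Pre}(\hat{\mathbf S}_r)$, that is, to $\hat{\mathbf S}_r$ being RPI. As $\mathbf S\subseteq\hat{\mathbf S}_r\subseteq\mathbf S_0$, Theorem 1 makes this equivalent to $\hat{\mathbf S}_r=\mathbf S$.

If $f_{\min}>0$, Theorem 3 supplies $r$. If $f_{\min}<0$, the nested compact sets $\hat{\mathbf S}_r$ have empty intersection by Theorem 2, so one of them is empty. ∎

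## VI. Examples

### A. Finite determination can fail at zero margin

Let $\Lambda\triangleq\operatorname{diag}(\tfrac12,\tfrac14,\tfrac18)$, $\Psi\triangleq\operatorname{conv}\{0,[\Lambda\;\,0]\}$, $K=0$, $\mathbf U=[-1,1]$, and

$$\mathbf D\triangleq(I-\Lambda)[-1,1]^3,\qquad \mathbf X=\mathbf S_0\triangleq\{x\mid\|x\|_\infty\le2,\ \mathbb 1^\top x\le3\}.$$

All four polytopes contain the origin, and (3) holds with $P=I$. The cubes $[-1,1]^3$ and $[-2,2]^3$ are RPI, as one checks in each coordinate. The smaller cube is admissible and hence lies in $\mathbf S$. By Theorem 2, all hypotheses of [8, Theorem 3] hold. The trajectory $z_k=\mathbb 1-\Lambda^k\mathbb 1$ starts at the origin and has $\mathbb 1^\top z_k\to3$, so $f_{\min}=0$.

Write $\phi_t=\theta_t\Lambda$ with $\theta_t\in[0,1]$. Since $d_t\le(I-\Lambda)\mathbb 1$,

$$x_{t+1}-\mathbb 1\le\theta_t\Lambda(x_t-\mathbb 1),$$

with equality for $\theta_t=1$ and $d_t=(I-\Lambda)\mathbb 1$. As $\Lambda$ has non-negative entries, this inequality can be iterated. Thus, for $\|x\|_\infty\le2$,

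$$x\in\mathbf S_k\iff\mathbb 1^\top\Lambda^k(x-\mathbb 1)\le0.\tag{8}$$

Fix $j\ge1$, put $a=2^{-j}$, and take $x=\mathbb 1+[-\tfrac49a^2\;\;\;a\;\;-\tfrac12]^\top$. Then $\|x\|_\infty\le2$, and with $s=2^{-k}$,

$$\mathbb 1^\top\Lambda^k(x-\mathbb 1)=-\tfrac s2\big(s-\tfrac23a\big)\big(s-\tfrac43a\big).$$

This is positive exactly when $k=j$. Hence $x\in\hat{\mathbf S}_{j-1}\setminus\mathbf S$. Since $j$ is arbitrary, $\mathbf S$ is not finitely determined, and (7) never stops.

In fact, $\mathbf S$ is not a polytope. The convex set $\bigcap_{k\ne j}\mathbf S_k$ contains $x$ and has the origin in its interior. The open segment from $0$ to $x$ therefore crosses the boundary plane of the $j$th inequality in (8) at an interior point of that set. So this plane carries a two-dimensional face of $\mathbf S$. The planes are distinct for distinct $j$.

### B. The bound of Theorem 4 is attained

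Let $n\ge2$, $\mathbf S_0=[-1,1]^n$ with $f_0=\mathbb 1$, and $\mathbf D=\varepsilon\mathbf S_0$. Let $\Phi=\{\rho J\}$, where $Jx=[x(2)\;\cdots\;x(n)\;\;0]^\top$ and $1-\varepsilon<\rho<1$. Then

$$f_{\min}=1-\varepsilon\sum_{l=0}^{n-1}\rho^l,$$

which tends to $(1-\varepsilon)^n$ as $\rho\downarrow1-\varepsilon$. Fix $\rho$ so that $f_{\min}>(1-\varepsilon)^{n+1}$. Then (6) holds with $N=n-1$.

Start from $x_0=[0\;\cdots\;0\;\;g_0]^\top$ with $g_0>0$. At time $k\le n-1$, the largest possible magnitude of coordinate $n-k$ is $g_k$, where $g_{k+1}=\rho g_k+\varepsilon$. The other coordinates have magnitude at most $1-f_{\min}$.

Choose $g_0>0$ so that $g_{n-2}=1$. This is possible because $g_0=0$ would give $g_{n-2}<1$. Since $g_k>1$ implies $g_{k+1}>1$, no earlier term exceeds $1$, whereas $g_{n-1}=\rho+\varepsilon>1$. Thus $x_0\in\hat{\mathbf S}_{n-2}\setminus\mathbf S$, and $N=n-1$ is the smallest valid index.

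## VII. Conclusion

In the setting of [8], the existence criterion follows from the closedness of the MARPI set, and finite determination under a positive margin follows from the single inequality (5). The positive margin cannot be replaced by a non-negative one. If, in addition, the origin is interior to the disturbance set, a convex combination of disturbances replaces the Lyapunov argument and gives the attained bound (6).

## Appendix

### Proof of Lemma 1

Definition (4) says that $f_{\min}$ is the infimum of $\sigma$ over $\mathbf D_\infty^{\rm co}$. Each set $\{x\mid\sigma(x)\ge\gamma\}$ is closed and convex, so $\sigma$ has the same infimum over every set lying between $\bigcup_k\mathbf D_k$ and its closed convex hull $\mathbf D_\infty^{\rm co}$.

One such set is $\mathbf D_\infty$, and $\mathbf R$ is another. Indeed, $\mathbf D_k$ consists of the states reached from the origin in $k$ steps using only vertex matrices, so $\mathbf D_k\subseteq\mathbf R$. Conversely, a state reached from the origin in $k$ steps is affine in each $\phi_t$ separately, and so lies in $\operatorname{conv}(\mathbf D_k)$. Stability has not been used. ∎
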